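# Long run market shares and the tails of initial bids in a simple model of auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auction model of D'Hulst and Rodgers, in which the highest bid of each round is replaced by a uniform random one, has a continuum of stationary power laws. It is shown that, in the mean field equations, the lower tails of the initial bids fix the long run fraction of rounds that a player loses. Let two players start from distribution functions $x^{p+o(1)}$ and $x^{q+o(1)}$ near zero. If $p<q$, the first loses a fraction $\min(p,1/2)$ of the rounds, and if $p,q\ge 1/2$ the rounds are shared equally. One player facing $d-1$ identical rivals loses a fraction $\min(p,1/d)$ when $p<q$. The same law holds for two camps of $n$ and $m$ identical players, with $d=n+m$, when $p\le q$ and $np+mq\ge1$. An arbitrarily small change to symmetric play can therefore give a permanent advantage. For Baire generic initial densities of the two camps, no long run fraction exists. All the results concern time averages.

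## I. Introduction

Many kinetic models have a continuum of stationary or self-similar states. Listing these states is then only half of the problem, because one must also find which of them a given initial condition leads to. In a model of competing sellers this question has a direct meaning, as different states divide the market in different ways.

D'Hulst and Rodgers [1] introduced a model of repeated tenders in which sellers draw bids from personal distributions and replace those that lose. They found a continuum of stationary power laws, and solved the two player game exactly for identical initial distributions. For unequal distributions, they noted that the limiting exponent depends on the initial conditions, but gave no rule for it. From an extremum argument and simulations they concluded that most initial conditions lead to the symmetric state, which maximizes the average price. We know of no later determination of this exponent. Recent rigorous work on adaptive bidding [2] treats a different rule, in which bids move by small steps and collapse to a common value. In other fields, selection by the tail of the initial condition is familiar from travelling fronts [3], Ostwald ripening [4] and coagulation [5], where irregular tails can also prevent convergence [4,6]. These works suggest what kind of answer to look for, but we use none of their results.

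Here we ask whether a seller can gain a permanent advantage by changing an arbitrarily small part of his initial bids, and how large that advantage is. In Sec. II we give the answer for two players, and in Sec. III we state it for $d$ players divided into two camps. Secs. IV and V bound the losses of a camp from above, and Sec. VI bounds them from below. The bounds are combined in Sec. VII, and the last section summarizes the results.

We work throughout with the deterministic equations of Ref. [1], in which each player has infinitely many bids. We do not assume that the solution converges or that it starts near a stationary state. What we determine is the time average of the probability of losing. We do not prove that the distributions themselves converge.

## II. The two player game

Two players draw bids in $[0,1]$ from densities $P(x,t)$ and $Q(x,t)$, with distribution functions $F$ and $G$. The higher bid loses and is replaced by a uniform random number, so that

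$$\partial_tP=\alpha-GP,\qquad \partial_tQ=\beta-FQ,\qquad \alpha(t)=\int_0^1GP\,dx=1-\beta(t).\tag{1}$$

For every $a\in(0,1)$, the pair $F=x^a$, $G=x^{1-a}$ is stationary, with $\alpha=a$. The fraction of rounds that the first player has lost by time $T$ is

$$\bar\alpha(T)=\frac1T\int_0^T\alpha(t)\,dt .\tag{2}$$

We describe the initial conditions $F_0$ and $G_0$ by their tail exponents

$$p=\lim_{x\to0}\frac{\ln F_0(x)}{\ln x},\qquad q=\lim_{x\to0}\frac{\ln G_0(x)}{\ln x},\tag{3}$$

when these limits exist in $[0,\infty]$. A small exponent means a large reserve of very low bids. We will prove that

$$\lim_{T\to\infty}\bar\alpha(T)=\begin{cases}p&\text{if } p<\min(q,1/2),\\ 1-q&\text{if } q<\min(p,1/2),\\ 1/2&\text{if } p,q\ge1/2.\end{cases}\tag{4}$$

This covers every pair of exponents except $p=q<1/2$.

The threshold has a simple heuristic explanation. By time $t$ the symmetric state has formed only for $x\gg t^{-2}$, and it leaves a mass of order $1/t$ below that level. The initial bids below that level have mass $t^{-2p}$, which is larger when $p<1/2$. The difficulty in a proof is that $\alpha(t)$ couples all levels and might oscillate on every time scale.

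## III. The $d$ player game

Now $d=n+m$ players bid, and only the highest bid is replaced. A first camp of $n\ge1$ players starts from the density $P_0$, and a second camp of $m\ge1$ players starts from $Q_0$. The equations are

$$\partial_tP=\alpha-F^{n-1}G^mP,\qquad \partial_tQ=\beta-F^nG^{m-1}Q.\tag{5}$$

Here $\alpha(t)$ and $\beta(t)$ are the integrals over $[0,1]$ of the two loss terms. They are the probabilities that a given member of each camp loses, and $n\alpha+m\beta=1$.

The map $(P,Q)\mapsto(P+\partial_tP,\,Q+\partial_tQ)$ sends pairs of probability densities to such pairs and is Lipschitz in $L^1$. Hence there is a unique global solution, which depends continuously on the initial densities over bounded times.

Throughout, exponents $a$ and $b$ are related by

$$na+mb=1,\tag{6}$$

and likewise $a'$ and $b'$. The pair $F=x^a$, $G=x^b$ is stationary, with $\alpha=a$. If $0<a\le1/d$, then $a\le1/2$ and $1/d\le b<1$. We keep the definitions (2) and (3).

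**Theorem 1.** *Let $p\le q$. Suppose either that $np+mq\ge1$, or that $n=1$ and $p<q$. Then $\bar\alpha(T)\to\min(p,1/d)$.*

Equation (4) is the case $n=m=1$. Most of Theorem 1 follows from two bounds which do not require the limits (3) to exist.

**Theorem 2.** *Let $0<a<1/d$.*

*(i) If $F_0=o(x^a)$ as $x\to0$, then $\liminf\bar\alpha(T)\ge a$, whatever $Q_0$ is.*

*(ii) If $x^a=o(F_0)$ and $G_0=o(x^b)$ as $x\to0$, then $\limsup\bar\alpha(T)\le a$.*

We first collect some elementary facts. Each has a counterpart with the camps exchanged. Integrating Eq. (5) gives

$$\partial_tF=\alpha x-A,\qquad \partial_tG=\beta x-B,\tag{7}$$

where $A$ and $B$ are continuous in $(x,t)$ and

$$nA=\int_0^xG^m\,d(F^n)=\int_0^x\big[F^n(x)-F^n(y)\big]\,d(G^m),\qquad mB=\int_0^xF^n\,d(G^m).\tag{8}$$

The second equation in (5) can be written as

$$F^n\,d(G^m)=m\,(\beta-\partial_tQ)\,dy.\tag{9}$$

Since $0\le A\le F$, we have

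$$\partial_tF\le x,\qquad e^{-t}F_0\le F\le F_0+tx.\tag{10}$$

Keeping only $y\ge x/2$ in the integral for $B$ shows that

$$mB(x)\ge(1-2^{-m\kappa})F^n(x/2)\,G^m(x)\quad\text{if } G(x/2)\le2^{-\kappa}G(x).\tag{11}$$

We will also need

$$F(y,t)\le\frac yx\,F(x,t)+e^{d-xt}\qquad(y\ge x).\tag{12}$$

To see this, use the variation of constants formula to split $P$ into surviving initial bids and replacements. The density of the replacements is nonincreasing, because the loss rate $F^{n-1}G^m$ is nondecreasing in the bid. Also $\partial_t(nF+mG)=x-F^nG^m$, so that $\int_0^tF^nG^m\,ds\ge xt-d$. The surviving initial bids above $x$ therefore have mass at most $e^{d-xt}$, which proves (12).

Finally, Eq. (6) gives the identity

$$\alpha-\frac{\alpha-a}{mb}=\frac ab\,\beta.\tag{13}$$

Our proofs use the standard method of barriers. To show that some strict inequalities persist, we examine a *first contact*, which is a point $(x,t_1)$ at the earliest time at which one of them becomes an equality. The barriers contain the time integral of $\alpha$, and this absorbs its oscillations.

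## IV. Keeping an advantage

The next lemma says that a camp which dominates on one band of low bids cannot lose too often. We state it for a general band, because it will be used three times.

**Lemma 1.** *Let $0<a\le1/d$, $a<a'\le1$ and $\Lambda=4^dd^2$. There are $z_*\in(0,1/2]$ and $C_*\ge1$, depending only on $n,m,a,a'$, with the following property. Let $C\ge C_*$, $D=(\Lambda C^{-n})^{1/m}$ and $0<X\le1$. Let $\Delta(t)\ge0$ on $[t_0,t^*]$ satisfy $\dot\Delta=(a'-\alpha)/(mb)$, and put*

$$\Phi=Cy^a-y\Delta,\qquad \Psi=D\big(y^b+y\,y_*^{\,b-1}\big),\qquad y_*=(1+2\Delta/C)^{-1/(1-a)}.$$

*Suppose that*

*(a) $F>Cy^a$ and $G<Dy^b$ on $[z_*X,X]\times[t_0,t^*]$;*

*(b) $F>2\Phi$ and $G<\Psi$ on $[X,1]$ at time $t_0$.*

*Then $\Delta(t^*)>0$.*

*Proof.* We show that $F>\Phi$ and $G<\Psi$ on $[z_*X,1]\times[t_0,t^*]$. At $y=1$ this gives $\Delta>C-1\ge0$. A first contact must have $x>X$ and $t_1>t_0$. Note that $|\dot\Delta|\le d$, and that $D/C\to0$ as $C\to\infty$.

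*Contact of $G$ with $\Psi$.* We have $y_*^{\,b-1}=(1+2\Delta/C)^\gamma$, where $\gamma=(1-b)/(1-a)\in(0,1]$. Thus $|\partial_t\Psi|\le2dDx/C\le x$ for large $C$. At the contact $\partial_tG\ge\partial_t\Psi$, so $B\le2x$.

Let $w=\min(x/2,y_*)$. Then $\Phi(w)\ge Cw^a/2$. It follows that $F(x/2)\ge Cw^a/2$, where we use (a) if $w<z_*X$. Moreover $G(x)=\Psi(x)\ge Dw^b\,x/(2w)$. Hence

$$F^n(x/2)\,G^m(x)\ge2^{-n-1}\Lambda x .$$

We may apply (11) with $\kappa=b$, and $1-2^{-mb}\ge1/(2d)$. This gives $mB\ge2dx$, a contradiction.

*Contact of $F$ with $\Phi$.* Let $\phi=\Phi(x,t_1)$. Since $F$ is nondecreasing and $F\ge\Phi$ to the left of $x$, we have $\partial_y\Phi(x,t_1)\ge0$. Therefore $\phi\ge(1-a)Cx^a\ge Cx^a/2$.

Let $h=\eta\phi/x$, where $\eta\le1/(4d)$ is so small that $\lambda=(1+2d\eta)^n\le2$. For $\max(t_0,t_1-h)\le t\le t_1$ we have $\Phi(x,t)\ge3\phi/4$. At these times $\Delta\le Cx^{a-1}$, so $y_*^{\,b-1}\le3x^{b-1}$ and

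$$G(y,t)\le4Dy^b\qquad(z_*x\le y\le x).\tag{14}$$

Write $g(t)=F(x,t)-\Phi(x,t)\ge0$. Let $J=[s,t_1]$ be the longest interval of these times on which $g\le d\eta\phi$. Hypothesis (b) excludes $s=t_0$. So either $|J|=h$ or $g(s)=d\eta\phi=dxh$.

On $J$ we have $F(x)\le(1+2d\eta)\Phi(x)\le2Cx^a$. We also have $F(zx)\ge\Phi(zx)\ge z^a\Phi(x)$ for $z_*\le z\le1$. Equations (8), (9) and (14) now give

$$nA\le4^d\Lambda z_*^{mb}x+m\int_{z_*x}^x\big[\lambda(x/y)^{na}-1\big](\beta-\partial_tQ)\,dy .$$

The bracket lies between $0$ and $2/z_*$, and $\int_0^1z^{-na}dz=1/(mb)$. Also $G(x,s)\le4Dx^a\le8Dxh/(C\eta)$. Integrating over $J$, we obtain

$$\int_JA\,dt\le x\,\frac ab\int_J\beta\,dt+xh\Big[4^d\Lambda z_*^{mb}+d(\lambda-1)+\frac{16mD}{C\eta z_*}\Big].$$

Put $\epsilon=(a'-a)/(mb)\le d$. Choosing first $z_*$, then $\eta$, then $C_*$, we make the last bracket at most $\epsilon/2$.

By Eq. (13), $\dot g=x(a\beta/b+\epsilon)-A$. Since $g(t_1)=0$, it follows that

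$$g(s)\le\epsilon x\,(h/2-|J|).$$

This is negative if $|J|=h$, and it is always less than $dxh$. Both alternatives are impossible. ∎

*Proof of Theorem 2(ii).* Fix $a'\in(a,1]$, and take $C=C_*$, $t_0=0$ and

$$\Delta(t)=M+\frac1{mb}\int_0^t(a'-\alpha)\,ds .$$

By the assumptions on the tails, the inequalities in (b) hold on all of $(0,1]$ when $M$ is large. Suppose that $\Delta$ first vanishes at $t^*$. By Eq. (10), hypothesis (a) holds for all sufficiently small $X$, which contradicts Lemma 1. Hence $\bar\alpha(T)\le a'+M/T$ for all $T$, and we let $a'$ decrease to $a$. ∎

## V. Rivals with many low bids

When $np+mq<1$, the initial bids of the rivals can be too low for Theorem 2(ii) to give the sharp bound. We now show that a single player with a heavier tail removes these bids before they harm him.

**Lemma 2.** *If $n=1$, $p<q$ and $p<a<1/d$, then $\limsup\bar\alpha(T)\le a$.*

*Proof.* Fix $a'\in(a,1]$, and take $C=C_*$ and $D$ from Lemma 1. Here $mb=1-a$. Choose numbers such that

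$$p<p'<q'<\min(a,q),\qquad 0<m\kappa<q'-p',\qquad \frac1{1-p'}<r<\frac1{1-a},$$

and put $\xi(t)=t^{-r}$. For small $y$ we have $F_0\ge2y^{p'}$ and $G_0\le y^{q'}$.

*The player's low bids survive.* Let $v(y)=\int_0^TG^m(y,t)\,dt$. For $t\le T$ we have $F\ge F_0e^{-v}$. Integrating Eq. (9) in time then gives $F_0e^{-v}v'\le T+mQ_0$. Thus, for large $T$,

$$1-e^{-v(\xi(T))}\le\int_0^{\xi(T)}(T+mQ_0)\,y^{-p'}dy .$$

The right side tends to zero as $T\to\infty$, because $r(1-p')>1$ and $q'>p'$. Therefore, for all large $T$,

$$F(y,t)\ge y^{p'}\qquad(y\le\xi(T),\ t\le T).\tag{15}$$

*The rivals' low bids disappear.* We claim that, for some $M\ge1$ and all $y\in(0,1]$ and $t>0$,

$$G<\Xi\equiv\frac D4\big(y^b+y\,\xi(t)^{b-1}\big)+My^\kappa t^{-1/m}.\tag{16}$$

By Eq. (10), this holds near $y=0$ on bounded time intervals. It also holds up to any prescribed time $t_2$ if $M$ is large.

At a first contact $(x,t)$ with $t>t_2$, put $w=\min(x,\xi(t))$. Since $\partial_tG\ge\partial_t\Xi\ge-\Xi/t$, we have $B\le x+\Xi/t$. The definition of $\Xi$ gives

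$$x\le(4/D)^mw^a\,\Xi^m,\qquad \Xi\ge w^\kappa t^{-1/m}.$$

If $x\le\xi(t)$, then

$$\Xi/t=G/t\le x+w^{q'}/t\le x+w^{q'-m\kappa}\,\Xi^m .$$

If $x>\xi(t)$, then $t^{-1/m}\le w^b$, and

$$\Xi/t\le w^{-m\kappa}t^{-1/m}\,\Xi^m\le w^{q'-m\kappa}\,\Xi^m .$$

In both cases $B\le c_1w^{q'-m\kappa}\,\Xi^m$. On the other hand, Eqs. (11) and (15) give $B\ge c_2w^{p'}\Xi^m$. The positive constants $c_1,c_2$ do not depend on $M$ or $t_2$. Since $w\le\xi(t_2)$ and $q'-m\kappa>p'$, the two bounds are incompatible when $t_2$ is large. This proves (16).

*Application of Lemma 1.* Fix $\delta\in(0,1)$. Take $X=\xi(T)$, $t_0=\delta T$ and $\Delta(t_0)=\delta T$. As $T\to\infty$ we have $X^{a-1}=o(T)$, or equivalently $T^{-1/m}=o(X^b)$. On $[\delta T,T]$, Eq. (16) therefore gives

$$G\le\frac D4\big(y^b+yX^{b-1}\big)+o(X^b).$$

Together with (15), this verifies (a) for large $T$. At time $t_0$ we have $\Phi<0$ on $[X,1]$ and $y_*\le X$, so (b) holds too. Hence $\Delta$ has no first zero in $[\delta T,T]$, and $\bar\alpha(T)\le a'+2\delta$. We let $\delta\to0$ and $a'\to a$. ∎

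## VI. Limits on an advantage

We now prove that a camp cannot do better than its tail allows. Suppose that it loses too rarely. Lemma 3 will bring $F$ down to the order of $x^{1/d}$ at some low level. Lemma 4 will show that the rivals then dominate on a higher band, and Lemma 1 applied to the rivals will give a contradiction.

**Lemma 3.** *Let $0<a'<a<1/d$ and $F_0=o(x^a)$. There is a constant $K$, depending only on $n,m,a,a'$, with the following property. Let $0<x_1\le1$. Let $\Delta\ge0$ on $[0,t^*]$ satisfy $\dot\Delta=(\alpha-a')/(mb)$, and put*

$$\Phi=Kx_1^{1/d-a}y^a+y\Delta .$$

*If $F_0\le\Phi(\cdot,0)/2$ on $(0,x_1]$, then $F<\Phi$ on $(0,x_1]\times[0,t^*]$.*

*Proof.* Put $\epsilon=(a-a')/(mb)$. Let $\chi(z)=\min\{N,(z_0/z)^{na}-1\}$ for $z\le z_0$, and $\chi(z)=0$ for $z>z_0$. Choose $z_0<1$ and $N$ so that $(m/n)\int_0^1\chi\,dz\ge a/b-\epsilon/2$. Then choose $\eta\le1/(d+2)$ so that

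$$mN\eta<\epsilon/2,\qquad c\equiv(1-\eta)^n-z_0^{na}(1+d\eta)^n>0 .$$

By Eq. (10), $F<\Phi$ near $y=0$ throughout $[0,t^*]$. Suppose that there is a first contact $(x,t_1)$, and let $\phi=\Phi(x,t_1)$. Then $\phi\ge Kx^{1/d}$.

Since $|\dot\Delta|\le d$, we have $\phi\le F_0(x)+xt_1\le(\phi+dxt_1)/2+xt_1$. Hence $h=\eta\phi/x\le t_1$. Write $\langle\cdot\rangle$ for the average over $J=[t_1-h,t_1]$. The function $F(x,t)-\Phi(x,t)$ has a positive increment over $J$, so Eqs. (7) and (13) give

$$\langle A\rangle\le x\Big(\frac ab\langle\beta\rangle-\epsilon\Big)\le x.\tag{17}$$

On $J$ we have $F(x)\ge(1-\eta)\phi$, and $F(zx)\le z^a(1+d\eta)\phi$ for $z\le1$. Therefore

$$F^n(x)-F^n(zx)\ge\chi(z)F^n(zx),\qquad F^n(x)-F^n(z_0x)\ge c\,\phi^n .$$

Suppose first that $G(z_0x,t_1)\le\eta^2\phi$. Then Eqs. (8) and (9) give

$$\langle A\rangle\ge\frac mn\Big(x\langle\beta\rangle\int_0^1\chi\,dz-\frac{N\,G(z_0x,t_1)}h\Big)\ge x\Big(\frac ab\langle\beta\rangle-\frac\epsilon2-mN\eta\Big),$$

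which contradicts (17).

Suppose instead that $G(z_0x,t_1)>\eta^2\phi$. Since $\partial_tG\le x$, we have $G(z_0x,t)\ge\eta^2\phi/2$ during the last fraction $\eta/2$ of $J$. Equation (8) then gives

$$n\langle A\rangle\ge\frac\eta2\Big(\frac{\eta^2}2\Big)^mc\,\phi^d\ge\frac\eta2\Big(\frac{\eta^2}2\Big)^mc\,K^dx .$$

This contradicts (17) when $K$ is large. ∎

Equations (7) and (8) keep their form when bids are measured in units of $x_1$, the functions $F$ and $G$ in units of $x_1^{1/d}$, and time in units of

$$\tau=x_1^{1/d-1}.\tag{18}$$

The next lemma is stated for a solution rescaled in this way and shifted in time.

**Lemma 4.** *Let $0<a'<a<1/d$, $C\ge1$ and $L>1$. There are $H>0$ and $\sigma\in(0,1/d]$ with the following property. Suppose that $F<C\max(y^a,y)$ on $(0,L]\times[-H,0]$. Suppose also that a continuous function $\rho$ on $[-H,0]$ satisfies*

$$0\le\rho\le\sigma,\qquad \rho(t)-\rho(s)\ge\int_s^t(\alpha-a')\,du\quad(s<t).\tag{19}$$

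*Then at time $0$, for $1\le y\le L$,*

$$F\le2Cy^a,\qquad G\ge\tfrac12C^{-n/m}y^b.\tag{20}$$

*Proof.* Define $y_0$ by $y_0^{mb}=(a-a')/3\le1/6$. Choose $\nu>0$ with $\nu\le(a-a')/3$ and $d\nu L^2\le(b'-b)y_0/2$. Put $H=(C+1)/\nu$ and $\theta(t)=\min\{1,\nu(t+H)\}$. The barriers are

$$\Phi=Cy^a+\nu|t|y,\qquad \Psi=\theta(t)\Big(mb\int_{y_0}^y\Phi^{-n}(u,t)\,du\Big)^{1/m},$$

with $\Psi=0$ for $y\le y_0$. We have $\Psi\le L$ and $\partial_t\ln\Phi^{-n}\le n\nu L$. So $\Psi$ increases in time at a rate of at most $d\nu L^2$.

We claim that, for small $\sigma$,

$$F-y\rho<\Phi,\qquad G+\frac nm\,y\rho+\sigma>\Psi\tag{21}$$

on $(0,L]\times[-H,0]$. At time $0$ this gives (20), after decreasing $\sigma$ if necessary.

Both inequalities hold at time $-H$. The first can fail only where $y>1$ and $\nu|t|<C$, and there $\theta=1$. The second can fail only where $y>y_0$. At a first contact $(x,t_1)$ we have $F\le\Phi+O(\sigma)$ and $G\ge\Psi-O(\sigma)$ on $[0,L]$. Here and below, the implied constants depend only on $C$, $L$ and $d$.

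If the contact is in the first inequality, Eqs. (7) and (19) give $A\le(a'+\nu)x$. But $F(x)\ge\Phi(x)$, so integration by parts yields

$$\begin{aligned}nA&\ge\int_0^x\big[\Phi^n(x)-\Phi^n(y)\big]\,d(\Psi^m)-O(\sigma)\\ &\ge mb\int_{y_0}^x\big[(x/y)^{na}-1\big]dy-O(\sigma)\ \ge\ (na-y_0^{mb})\,x-O(\sigma).\end{aligned}$$

The last step uses $x>1$. It follows that $(a-a')/3\le O(\sigma)$, which is false for small $\sigma$.

If the contact is in the second inequality, we use $\beta-b'=-(n/m)(\alpha-a')$. Equations (7) and (19) give $B\ge b'x-d\nu L^2$. But $G(x)\le\Psi(x)$, so

$$mB\le\int_0^x\big[G^m(x)-G^m(y)\big]\,d(\Phi^n)+O(\sigma)\le\int_0^x\Phi^n\,d(\Psi^m)+O(\sigma)\le mbx+O(\sigma).$$

It follows that $(b'-b)y_0/2\le O(\sigma)$, which is again false for small $\sigma$. ∎

*Proof of Theorem 2(i).* Suppose that $\liminf\bar\alpha(T)<a'<a$. Define

$$I(t)=\int_0^t(\alpha-a')\,ds,\qquad \mu(t)=-\min_{s\le t}I(s),\qquad \rho=I+\mu .$$

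The function $\rho$ is the usual workload of a queue [7]. It is nonnegative and $1$-Lipschitz, and it satisfies the increment inequality in (19). The function $\mu$ is nondecreasing and $1$-Lipschitz, and it is locally constant outside $E=\{t:\rho(t)=0\}$. Since $\limsup\mu(T)/T>0$, we have $\mu\to\infty$, and $E$ has positive upper density.

*Choice of constants.* Take $K$ from Lemma 3, and put $C=K+2$. Take $z_*$ and $C_*$ from Lemma 1 with the camps exchanged, and with $(1/d,b)$ in place of $(a,a')$. Since $b>1/d$, we can choose $w\ge1$ so that

$$C_1\equiv\tfrac13C^{-n/m}w^{b-1/d}\ge C_* .$$

By Eq. (6), the corresponding constant $D_1=(\Lambda C_1^{-m})^{1/n}$ satisfies $D_1\ge4Cw^{a-1/d}$. Put $L=w/z_*$, and take $H$ and $\sigma$ from Lemma 4. Finally, choose $H_1$ with $(b'-b)H_1>C_1$, and an integer $N$ with $(N-1)\sigma\ge H+H_1$.

*Choice of times.* There are arbitrarily large $\ell$ with the following property: arbitrarily late intervals of length $N\ell$ have all of their $N$ equal parts meeting $E$. Otherwise, for each large $k$, every sufficiently late interval $[iN^{k+1},(i+1)N^{k+1}]$ would have a part that misses $E$. Using $j$ consecutive values of $k$ would then bound the upper density of $E$ by $(1-1/N)^j$, for every $j$.

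Fix such an $\ell$. Put $\tau=\ell/\sigma$, and define $x_1$ by Eq. (18). We take $\ell$ so large that $X=Lx_1\le1$. There are then arbitrarily large $t^*\in E$ for which

$$\rho\le\sigma\tau\quad\text{on } [t^*-(H+H_1)\tau,\ t^*].\tag{22}$$

*The rivals dominate on a band.* For large $t$, apply Lemma 3 on $[0,t]$ with $\Delta(s)=[\mu(t)+I(s)]/(mb)$. Its initial condition holds because $\mu(t)\to\infty$. We obtain

$$F(y,t)\le Kx_1^{1/d-a}y^a+d\,y\,\rho(t)\qquad(y\le x_1).$$

Now rescale as in Eq. (18), measuring $\rho$ in units of $\tau$. On the interval in (22), we have $F\le(K+1)y^a$ for $y\le1$. By Eq. (12), we also have $F<Cy$ for $1\le y\le L$ when $t^*$ is large.

Lemma 4 therefore applies with any final time between $t_0=t^*-H_1\tau$ and $t^*$. We use (20) for $w\le y\le L$ and return to the original units, which gives

$$G>C_1y^{1/d},\qquad F\le\tfrac12D_1y^{1/d}\quad\text{on } [z_*X,X]\times[t_0,t^*].\tag{23}$$

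This is hypothesis (a) of Lemma 1 for the second camp.

*The contradiction.* In that lemma take

$$\Delta(t)=\frac dn\int_t^{t^*}(\beta-b)\,ds .$$

Since $\rho(t^*)=0$, we have $\int_t^{t^*}(\beta-b')\,ds\ge0$ for all $t\le t^*$. Hence $\Delta(t)\ge(b'-b)(t^*-t)\ge0$, and in particular $\Delta(t_0)>C_1\tau\ge C_1X^{1/d-1}$.

The lower barrier $C_1y^{1/d}-y\Delta(t_0)$ is thus negative on $[X,1]$. For large $t^*$, Eqs. (12) and (23) give on the same interval

$$F(y,t_0)<D_1X^{1/d-1}y<D_1y\,\Delta(t_0)/C_1 .$$

This lies below the upper barrier, which is $D_1[y^{1/d}+y(1+2\Delta/C_1)]$. So hypothesis (b) holds as well. Lemma 1 gives $\Delta(t^*)>0$, whereas $\Delta(t^*)=0$ by definition. ∎

## VII. Selection of the exponent

*Proof of Theorem 1.* If $p\ge1/d$, Theorem 2(i) applies to both camps for every exponent below $1/d$. Both time averages then have lower limit at least $1/d$. Since $n\alpha+m\beta=1$, both tend to $1/d$.

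If $p<1/d$, Theorem 2(i) gives $\liminf\bar\alpha\ge p$, which is trivial when $p=0$. Let $p<a<1/d$. If $np+mq\ge1$, then $b<q$ and Theorem 2(ii) applies. If $n=1$ and $p<q$, then Lemma 2 applies. In either case $\limsup\bar\alpha\le a$, and we let $a$ decrease to $p$. ∎

By Eq. (8), $\alpha$ is continuous under uniform convergence of $F$ and $G$. So under the hypotheses of Theorem 1, the only stationary state $(x^a,x^b)$ to which the solution can converge is the one with $a=\min(p,1/d)$. There are three further consequences.

First, suppose that $F_0$ and $G_0$ are both $O(x^{1/d})$, as they are for any bounded initial densities. Applying Theorem 2(i) to both camps gives $\bar\alpha(T)\to1/d$. This proves, for two camps and for time averages, the equal sharing proposed in Ref. [1].

Second, equal sharing is fragile. Let $d-1$ players start from the symmetric stationary density, or from any $Q_0$ with $q\ge1/d$. Let the remaining player start from

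$$P_0=(1-\varepsilon)Q_0+\varepsilon\,p\,x^{p-1},\qquad 0<p<1/d .$$

By Theorem 1 he loses a fraction $p$ of the rounds in the long run, however small $\varepsilon>0$ is.

Third, in the sense of Baire category in $L^1\times L^1$, a generic pair of initial densities has no long run share at all. For such a pair, the limit points of $\bar\alpha(T)$ fill the interval $[0,1/n]$.

To prove this, fix $a\in(0,1/n)$. Given any pair of densities, remove their mass near zero, renormalize, and mix in a small multiple of the stationary pair $(x^a,x^b)$. The new pair is arbitrarily close to the old one and has $p=a$ and $q=b$. Theorem 1, with the camps exchanged if necessary, gives $\bar\alpha(T)\to a$ for it. Hence, for each integer $k$, the data for which $|\bar\alpha(T)-a|<1/k$ at some $T>k$ form a dense set. This set is open, by continuous dependence on the data. Intersecting over $k$ and over rational $a$ proves the claim.

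## VIII. Conclusions

We have determined the long run fraction of rounds lost in the mean field auction model, for two players and for two camps of identical players, under the tail conditions of Theorem 1. Two features stand out. The first is that the share depends only on the exponents of the lowest initial bids. Above the threshold $1/d$ these exponents are forgotten, while below it the smaller one is remembered forever. The second is that the symmetric state is not selected by maximizing the total profit. Equal sharing holds for all bounded initial densities, but one player can destroy it with an arbitrarily small change.

A seller may also have a reason to make such a change. In the stationary two player state with exponent $a$, the first player earns $\int_0^1xP(1-G)\,dx=a(1-a)/[2(1+a)]$ per round. This is largest at $a=\sqrt2-1$, which is below the cooperative value $1/2$.

Several cases remain open. We have not treated tied exponents $p=q<1/d$, camps with $n\ge2$, $p<q$ and $np+mq<1$, or games with three or more different initial distributions. It also remains to be shown that, under the hypotheses of Theorem 1, the distributions themselves converge to the selected power laws.
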